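# A Computational Threshold for Online Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Multi-Agent Path Finding (MAPF), $m$ agents appear over time on a map with $n$ vertices, may wait outside before entering, and vanish at their goals. Routing them one at a time is $m$-competitive for flowtime. We show that this naive guarantee is essentially the best possible in polynomial time. Assuming $\mathrm{NP}\ne\mathrm{ZPP}$, no polynomial-time algorithm that receives the map as input has ratio $n^{O(1)}m^{1-\varepsilon}$ for any fixed $\varepsilon>0$. This holds even on obstacle-free 2D grids and even if all agents are known in advance.

We then let the algorithm's agents move faster than those of the optimum, and prove that every class of maps has a *critical speed*. Below it, the same barrier holds. Above it, an online algorithm running in expected polynomial time has ratio $n^{O(1)}$, independent of $m$. The critical speed is 1 for trees and finite for maps with bounded degree and bounded corridor length. Under the same assumption, it exceeds 1 for the latter maps once the two bounds are large enough, and it is infinite for directed maps. With an exact offline solver, every speed above 1 suffices on every map, so these thresholds are purely computational.

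## 1 Introduction

Online MAPF (Švancara et al. 2019) describes a shared region, such as a road intersection or a busy part of a warehouse floor, that arriving agents must cross without colliding. Practical systems call an offline MAPF solver again and again. The solver has to answer quickly, so it is usually suboptimal. What can such a system guarantee over a long run?

Ma (2021) showed that SEQUENCE, which lets one agent into the region at a time, is $m$-competitive for flowtime. He proved a matching lower bound for *rational* algorithms that never reroute. Roughly, an algorithm is rational if its current plan always meets the guarantees of SEQUENCE. For rational algorithms that may reroute, his lower bound is only $4/3$. He left this gap open and suggested that rerouting might be far more effective.

In this paper, we close the gap up to a factor $m^{\varepsilon}$ for polynomial-time algorithms, under a standard complexity assumption. We also study how much extra speed removes the barrier.

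### 1.1 Related Work

**MAPF:** Ma (2021) proved that minimizing flowtime exactly is NP-hard when all agents are known. Bentert et al. (2026) study the parameterized complexity of beating the sequential makespan in a similar model without release times. Classical time-optimal MAPF is NP-hard even on trees (Geft 2026). Online MAPF has also been formulated on directed graphs (Tang et al. 2023).

**Hardness of Scheduling and Routing:** Kellerer, Tautenhahn, and Woeginger (1999) use streams of jobs to prove $m^{1/2-\varepsilon}$ hardness for nonpreemptive flowtime. Closest in spirit to our lower bounds, Shah, Tse, and Tsitsiklis (2011) show that low delay is intractable in queueing networks with independent-set constraints. Busch et al. (2006) encode coloring by crossing paths when the paths are prescribed and waiting is forbidden. MAPF agents may wait and choose their paths, and our undirected constructions must take both freedoms away. Our directed construction adapts the geometric time scales of Feige and Scheideler (2002) and Mastrolilli and Svensson (2011).

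**Online Algorithms:** Speed augmentation is due to Kalyanasundaram and Pruhs (2000). Serving requests in successive batches is classical (Shmoys, Wein, and Williamson 1995), and it bounds delays under restricted load (Hauptmeier, Krumke, and Rambau 2000).

### 1.2 Assumptions and Contributions

We use the model of Ma (2021) but do not require rationality. The map is part of the input. The lower bounds assume $\mathrm{NP}\ne\mathrm{ZPP}$ unless stated otherwise, and $\mathrm P\ne\mathrm{NP}$ suffices for deterministic algorithms. They hold offline, and hence for all of Ma's categories PLAN-NEW-SINGLE, PLAN-NEW, and PLAN-ALL.

Our first contribution is that no polynomial-time algorithm has ratio $n^{O(1)}m^{1-\varepsilon}$ on obstacle-free square grids (Theorem 13). Under the Exponential Time Hypothesis (ETH), no deterministic one has ratio $m/\log^{C}m$, for some constant $C$.

Our second contribution is a dichotomy (Theorem 6). Suppose that an efficient *offline* algorithm has ratio $n^{O(1)}m^{1-\varepsilon}$ at some speed. Then, at every larger speed, an efficient *online* algorithm has ratio $n^{O(1)}$. Every class of maps therefore has a critical speed at which the dependence on $m$ drops from almost linear to none.

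Our third contribution is to bound this speed for several classes, as listed in Table 1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the lower bounds persist under known i.i.d. arrivals (Corollary 16). This addresses the probabilistic setting that Ma also proposed for study.

| Maps | Upper bound on the critical speed | Ratio $n^{O(1)}m^{1-\varepsilon}$ is intractable at |
|---|---|---|
| Trees | $1$ [Thm. 7] | |
| Obstacle-free square grids | constant [Thm. 8] | speed $1$ [Thm. 13] |
| Bounded degree and corridor length | constant [Thm. 8] | speeds up to $1+\delta$, for large enough bounds [Thm. 14] |
| Directed, bounded degree | | every constant speed [Thm. 15] |

*Table 1: Summary of results. The last column assumes* $\mathrm{NP}\ne\mathrm{ZPP}$.

## 2 Online Multi-Agent Path Finding

A *map* is a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices. Sections 3, 5.1, and 5.6 also apply to *directed maps*, which are strongly connected digraphs whose arcs the agents must follow. We write $[k]=\{1,\dots,k\}$.

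Agent $a_i$, for $i\in[m]$, has a start $s_i$, a goal $g_i\ne s_i$, and an integer release time $r_i\ge0$. Its *type* is $(s_i,g_i)$. An online algorithm learns of the agent at time $r_i$.

The agent enters at $s_i$ at a step $t^{(s)}_i$, waits or moves along an edge in every step, and is removed when it reaches $g_i$ at step $t^{(g)}_i$. It *occupies* its current vertex at the steps $t^{(s)}_i,\dots,t^{(g)}_i-1$. Two agents collide if they occupy the same vertex at the same step, or simultaneously traverse an edge in opposite directions. All plans below are collision-free.

At a fixed rational *speed* $\sigma\ge1$, step $t$ takes place at time $t/\sigma$. We require $t^{(s)}_i/\sigma\ge r_i$. The *service time* of $a_i$ is $t^{(g)}_i/\sigma-r_i$, and the *flowtime* is the sum of the service times. Let $\mathrm{OPT}$ be the optimal offline flowtime at speed 1. Note that $\mathrm{OPT}\ge m$.

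**Definition 1.** An algorithm for a class of maps is:

1. *sublinear* if its flowtime is always at most $n^cm^{1-\varepsilon}\,\mathrm{OPT}$, for some constants $c$ and $\varepsilon\in(0,1]$;
2. *map-bounded* if its flowtime is always at most $n^c\,\mathrm{OPT}$, for some constant $c$;
3. *efficient* if its running time is polynomial in the input, in which the agents are listed individually. If it uses random bits, the running time is taken in expectation.

An additive term polynomial in $n$ would not change the first two notions.

For a multiset $S$ of agents that are all available at step 0, let $M(S)$ be the minimum makespan (last arrival step) of a plan for $S$. We write $jS$ for $j$ copies of $S$. We use three facts throughout. Deleting agents from a plan creates no collision. Plans can be run back to back, and their makespans add. SEQUENCE routes $u$ agents within $nu$ steps.

## 3 The Critical Speed

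### 3.1 From Solvers to Online Algorithms

**Definition 2 (Solver).** A *$\beta$-solver* for a class of maps returns, for every $S$, a plan with makespan at most $\beta M(S)+A$. The additive term $A\le n^{O(1)}$ does not depend on $S$.

The online algorithm **BATCH** works as follows. At every step at which no batch is running and some released agents are waiting, it makes all of them a new batch and executes the solver's plan for that batch.

BATCH belongs to PLAN-ALL: at each release time, it can give the waiting agents the plan that they would receive if nobody else appeared. It never changes the path of an agent that has entered.

**Theorem 3.** *With a $\beta$-solver and speed $\sigma>\beta$, BATCH has flowtime*
$$O\!\left(\frac{n(n^3+A^2)}{(1-\beta/\sigma)^2}\right)\mathrm{OPT}.$$

*Proof.* Let batch $S_k$ start at time $t_k$ and last for time $B_k\ge1/\sigma$. Put $B_0=1$. Either $S_k$ starts exactly when $S_{k-1}$ ends, or nobody was waiting one step before $t_k$. In both cases, all agents of $S_k$ are released in $(t_k-B_{k-1},t_k]$.

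Fix an optimal solution. Let $u_k$ be the number of agents of $S_k$ that arrive after time $t_k$ in it. The paths of the other agents of $S_k$ form a plan of length at most $B_{k-1}$. At most $n$ agents enter per step, so
$$M(S_k)\le B_{k-1}+nu_k,\qquad |S_k|\le nB_{k-1}+u_k.$$
With $\rho=\beta/\sigma<1$, the first inequality gives
$$B_k\le\rho B_{k-1}+nu_k+A.\tag{1}$$

The $u_k$ late agents are released by time $\lfloor t_k\rfloor$, and at most $n$ agents arrive per step. The $i$-th of them to arrive thus has service time at least $i/n$ in the optimal solution. The batches are disjoint, so $\|u\|^2\le2n\,\mathrm{OPT}$ in the Euclidean norm.

There are at most $m\le\mathrm{OPT}$ batches. By (1) and the triangle inequality,
$$(1-\rho)\|B\|\le1+n\|u\|+A\sqrt m\le\left(1+n\sqrt{2n}+A\right)\sqrt{\mathrm{OPT}}.$$
Under BATCH, each agent of $S_k$ has service time at most $B_{k-1}+B_k$. By Cauchy–Schwarz, the flowtime is at most
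$$\sum_k(nB_{k-1}+u_k)(B_{k-1}+B_k)\le2\|B\|\,(n\|B\|+\|u\|).$$
Substituting the two norm bounds proves the theorem. ∎

**Corollary 4.** *With an exact makespan solver and any fixed speed $\sigma>1$, BATCH is $O(n^4)$-competitive on all maps, including directed ones.*

### 3.2 From Sublinear Algorithms to Solvers

A sublinear algorithm has to keep up with a long periodic stream. We extract short traffic patterns from its output and combine them with a configuration linear program, as in bin packing (Karmarkar and Karp 1982).

**Lemma 5.** *If a class of maps has an efficient sublinear offline algorithm at speed $\sigma$, then it has an efficient $\sigma(1+\eta)^2$-solver for every fixed rational $\eta\in(0,1]$.*

*Proof.* Let $N=|S|$, and let the vector $d$ count the agents of $S$ by type. We run the following construction for every $M\in[nN]$ and return the shortest plan. Every run yields a valid plan, so it suffices to analyze $M=M(S)$.

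Let $T=\lceil(n^cN^2/\eta)^{1/\varepsilon}\rceil$. Release a copy of $S$ at each of the times $0,M,\dots,(T-1)M$. This instance has $\mathrm{OPT}\le TNM$, so the sublinear algorithm returns a solution with flowtime at most
$$n^c(TN)^{1-\varepsilon}\,TNM\le\eta T^2M.$$
At most $T$ agents have service time above $\eta TM$. All others arrive by step $Z=\lfloor\sigma(1+\eta)TM\rfloor$.

Let $W=\lceil n^2/\eta\rceil$. For $0\le i<\lceil Z/W\rceil$, let $z_i$ count by type the agents that both enter and arrive in the window $[iW,(i+1)W]$. Their paths form a plan of length at most $W$, which we call pattern $i$.

An agent that arrives by step $Z$ and belongs to no pattern occupies a vertex at a step that is a positive multiple of $W$ below $Z$. There are at most $nZ/W$ such agents. Hence
$$\sum_iz_i+u=Td\qquad\text{for some }u\ge0\text{ with }\|u\|_1\le T+nZ/W.$$

Now solve the linear program
$$\min\ W\sum_ix_i+n\sum_\tau y_\tau\qquad\text{subject to}\qquad\sum_ix_iz_i+y=d,\quad x,y\ge0.$$
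The feasible point $x_i=1/T$, $y=u/T$ has value at most
$$\frac{Z+W}{T}+n+\frac{n^2Z}{WT}\le\sigma(1+\eta)^2M+W+n.$$
There are at most $n^2$ types, so a basic optimal solution has at most $n^2$ nonzero entries. Rounding them up adds at most $n^2W$ to the value.

Run each pattern $i$ exactly $\lceil x_i\rceil$ times. Then route $\lceil y_\tau\rceil$ agents of each type $\tau$ by SEQUENCE, and delete all surplus agents. The result is a plan for $S$ with makespan at most $\sigma(1+\eta)^2M+O(n^4/\eta)$. ∎

**Theorem 6 (Critical Speed).** *Every class $\mathcal G$ of maps has a value $\sigma^*(\mathcal G)\in[1,\infty]$ with the following properties.*

1. *At speeds $\sigma<\sigma^*(\mathcal G)$, no efficient algorithm is sublinear, even offline.*
2. *At every speed $\sigma>\sigma^*(\mathcal G)$, some efficient online algorithm is map-bounded.*

*Proof.* Let $\sigma^*(\mathcal G)$ be the infimum of the speeds that admit an efficient sublinear offline algorithm. The first property is immediate. If $\sigma>\sigma^*(\mathcal G)$, then such an algorithm exists at a speed below $\sigma$. Lemma 5 with small $\eta$ gives an efficient $\beta$-solver with $\beta<\sigma$, and Theorem 3 applies. ∎

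## 4 Upper Bounds on the Critical Speed

By Theorem 3, an efficient $\beta$-solver for $\mathcal G$ with $\beta\ge1$ shows that $\sigma^*(\mathcal G)\le\beta$.

### 4.1 Trees

**Theorem 7.** *The critical speed of trees is 1.*

*Proof.* Fix $\eta>0$ and let $W=\lceil n/\eta\rceil$. Split the agents of each type into convoys of $W$ agents, with at most one smaller convoy per type. A convoy can follow its unique simple path within $W+n$ steps.

The *footprint* of a convoy consists of the edges and non-goal vertices of its path. Convoys with disjoint footprints can move simultaneously. A vertex or edge serves at most one agent per step in any plan, so it lies in at most $C=\lfloor M(S)/W\rfloor+n^2$ footprints.

After subdividing every edge, the footprints are subtrees. Root the tree and color the footprints greedily, in order of increasing depth of their top nodes. Every earlier footprint that meets the current one contains the current top node, so $C$ colors suffice. Running the color classes in turn takes at most
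$$C(W+n)\le(1+\eta)M(S)+n^2(W+n)$$
steps. ∎

### 4.2 Maps with Short Corridors

Let $\mathcal W(\Delta,\ell)$ be the class of maps with maximum degree at most $\Delta$ and with no path of $\ell$ vertices that all have degree 2. It contains warehouse layouts with aisles of bounded length. All obstacle-free square grids lie in $\mathcal W(4,5)$.

We use the constant-buffer routing theorem of Leighton, Maggs, and Rao (1994), made constructive by Leighton, Maggs, and Richa (1999), in the following form.

> There is an absolute constant $\kappa$ with the following property. Suppose that every packet has a list of at most $D$ distinct resources, and that every resource is on at most $C$ lists. In expected polynomial time, one can find a schedule of $O(C+D)$ rounds in which every packet waits outside, then holds its resources in order, each for at least one round, and then leaves. No resource is ever held by more than $\kappa$ packets.

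This is the case of a network with one node and one loop per resource. See Rothvoß (2013) for a treatment that explicitly allows loops.

**Theorem 8.** *For all constants $\Delta\ge2$ and $\ell$, the critical speed of $\mathcal W(\Delta,\ell)$ is finite.*

*Proof.* Let $r=(2\kappa+1)(\ell+2)+1$. If $n\le\Delta^r$, then SEQUENCE has makespan at most $n|S|\le n^2M(S)=O(M(S))$. Otherwise, every vertex has another vertex at distance exactly $r$.

*Cells.* Choose a maximal set of centers with pairwise distances above $2r$. A breadth-first search from all centers partitions $V$ into connected *cells* of size at most $b=\Delta^{2r+1}$. Each cell contains the ball of radius $r$ around its center.

In each cell, fix a shortest path from the center to a vertex at distance $r$, and call it the *spine*. Split its inner vertices into $2\kappa+1$ consecutive blocks of $\ell+2$ vertices. In each block, pick one of the first $\ell$ vertices that has degree at least 3. It has a neighbor off the spine, because the spine is a shortest path. Fix one such neighbor and call it a *bay*. The picked vertices are at pairwise distance at least 3, so the cell contains $2\kappa+1$ distinct bays.

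*Schedule.* Contract each cell to a node. By linear programming, find a fractional multicommodity flow, with one commodity per type, that minimizes the maximum load on a cell. Flow that starts or ends in a cell counts toward its load. In an optimal plan, at most $(\Delta+1)bM(S)$ agents occupy a vertex of a given cell or arrive in it. This bounds the optimal load.

Decompose each commodity into at most $n^2$ simple paths and round their values up. Every agent obtains a list of at most $n$ distinct cells, and every cell is on at most $C=(\Delta+1)bM(S)+n^4$ lists. Apply the routing theorem with the cells as resources.

*Simulation.* An agent that holds a cell is parked in one of its bays. Between two rounds we must perform *operations*: an agent enters, moves to an adjacent cell, or leaves. Each cell takes part in at most $2\kappa$ operations and contains at most $2\kappa$ agents, in whatever order they are performed. Greedy coloring splits the operations into $4\kappa$ groups, each of which uses every cell at most once.

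To move an agent from cell $X$ to cell $Y$, take a shortest path between their spines within $X\cup Y$. Every bay is adjacent to its spine, so this path contains at most one bay of each cell. If such a bay is occupied, move its occupant along the spine to a free bay of the same cell. The agent can now walk along the spine of $X$, the path, and the spine of $Y$ to a free bay of $Y$.

Entering and leaving work in the same way, using a shortest path within the cell between the spine and the start or goal. An agent that touches its goal early is simply removed. Each operation takes $O(b)$ steps, and the operations of one group run in parallel.

The makespan is $O(\kappa b(C+n))=O(M(S)+n^4)$, which gives an efficient $O(1)$-solver. ∎

## 5 Lower Bounds

### 5.1 Streams

Given a multiset $S$ and a period $\Pi$, the *stream* $I_T$ releases one copy of $S$ at each of the times $0,\Pi,\dots,(T-1)\Pi$.

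**Definition 9.** A *$\sigma$-reduction* for a class $\mathcal G$ maps, in polynomial time, each instance of an NP-hard promise problem to a map in $\mathcal G$, a multiset $S$, and positive integers $\Pi$ and $Q$ in unary, such that:

- **(Y)** For a yes-instance, every stream $I_T$ has a speed-1 solution with all service times at most $Q$.
- **(N)** For a no-instance, $M(jS)\ge(\sigma\Pi+1/Q)j-Q$ for all $j$.

**Lemma 10.** *Suppose that $\mathcal G$ has a $\sigma$-reduction. Then no efficient algorithm is sublinear on $\mathcal G$ at speed $\sigma$ unless $\mathrm{NP}=\mathrm{ZPP}$, and no deterministic one is unless $\mathrm P=\mathrm{NP}$. Under ETH, there is a constant $C$ such that no deterministic efficient algorithm has ratio $O(m/\log^Cm)$ at that speed.*

*Proof.* Consider a no-instance and any speed-$\sigma$ solution of $I_T$. Let $U_j$ count the agents of the first $j$ copies that have not arrived by time $j\Pi$. Keeping the paths of the other agents and routing these $U_j$ agents afterward by SEQUENCE shows that
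$$M(jS)\le\sigma j\Pi+nU_j.$$
By (N), $U_j\ge(j/Q-Q)/n$. These agents are released and unfinished throughout $[(j-1)\Pi,j\Pi]$. For $T\ge4Q^2$, the flowtime is therefore at least
$$\sum_{j=1}^TU_j\ge\frac{T^2}{4nQ}.\tag{2}$$

For a yes-instance, $\mathrm{OPT}\le mQ$ with $m=T|S|$. A sublinear algorithm then has flowtime at most $n^cQ|S|^2T^{2-\varepsilon}$. This is below (2) once $T^\varepsilon>4n^{c+1}Q^2|S|^2$. A stream of polynomial length thus decides the promise problem without error.

For the last claim, start from a 3-SAT formula with $\nu$ variables and take $T=2^{\lceil\sqrt\nu\rceil}$. Since $n,Q,|S|\le\nu^{O(1)}$, a large constant $C$ gives $4nQ^2|S|^2=o(\log^Cm)$. The same comparison decides the formula in time $2^{O(\sqrt\nu)}$, which contradicts ETH. ∎

All our reductions start from the following problem. Here $\alpha(H)$ is the size of a largest independent set of $H$.

**Lemma 11.** *For every positive integer $\Gamma$, there are constants $K\ge2$ and $J$ for which the following problem is NP-hard. The input is a simple graph $H$ on $[h]$, $h\ge3$, with edge labels in $[J]$. Edges that share a vertex have different labels, and no nonempty closed walk has strictly increasing labels. The task is to distinguish the case that $H$ is $K$-colorable (yes) from the case that $\alpha(H)\le h/(\Gamma K)$ (no).*

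The appendix derives this from a theorem of Khot (2001). For a yes-instance, $\chi:[h]\to\{0,\dots,K-1\}$ denotes a proper coloring.

### 5.2 Saturating a Map

We now remove the freedom to wait and to take detours. We add one-step agents until the vertices are fully booked, so that every deviation creates a backlog.

Let the map have integer weights $w(v)\ge0$ with total $w(V)\ge h$, and let $R_1,\dots,R_h$ be simple paths, called *routes*. The *cost* of an agent's path is the sum, over all steps, of the weight of the vertex that the agent occupies. Assume the following.

1. For every $p$, following $R_p$ without waiting is the only cheapest way from its first vertex to its last vertex.
2. Every vertex $v$ is a non-final vertex of $\lambda(v)\le2$ routes.
3. Every $v$ with $w(v)>0$ has a designated neighbor $f(v)$. The routes and the moves $v\to f(v)$ together use no edge in both directions.

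For a period $\Pi\ge2$, let $S$ contain one *route agent* from the first to the last vertex of each $R_p$. For each $v$ with $w(v)>0$, let it also contain $\Pi-\lambda(v)$ *fillers* of type $(v,f(v))$. A route agent is *rigid* if it follows its route without waiting.

**Lemma 12.** *Under these assumptions:*

*(a) Suppose that there are integers $\tau_p\in[0,\Pi)$ such that rigid agents entering each $R_p$ at all steps in $\tau_p+\Pi\mathbb Z$ never collide. Then every stream has a speed-1 solution with service times at most $\Pi+n$.*

*(b) Suppose that, for some $L\ge0$, every plan with makespan $M$ contains at most $(M+L)h/(2\Pi)$ rigid agents. Then*
$$M(jS)\ge\left(\Pi+\frac{h}{3w(V)}\right)j-L.$$

*Proof.* (a) Let the agent of $R_p$ released at time $i\Pi$ enter at $i\Pi+\tau_p$ and move rigidly. Route agents occupy $v$ only in $\lambda(v)$ residue classes modulo $\Pi$. The fillers of $v$ released at time $i\Pi$ enter at the other steps of $[i\Pi,(i+1)\Pi)$, and each moves at once to its goal. Assumption 3 excludes edge collisions.

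(b) A plan for $jS$ with makespan $M$ has total cost at most $Mw(V)$. The cheapest costs of all its agents sum to exactly $j\Pi w(V)$. Every non-rigid route agent exceeds its cheapest cost by at least 1. Hence $x=M-j\Pi$ is nonnegative, and at most $x\,w(V)$ route agents are not rigid. Counting the route agents gives
$$jh\le\frac{(j\Pi+x+L)h}{2\Pi}+x\,w(V).$$
Since $h\le w(V)$, this implies $(j-L)h\le3x\,w(V)$, and the claim follows. ∎

### 5.3 Obstacle-Free Grids

**Theorem 13.** *Obstacle-free square 4-neighbor grids have a 1-reduction. Hence, unless $\mathrm{NP}=\mathrm{ZPP}$, no efficient algorithm is sublinear on them at speed 1.*

*Proof.* Apply Lemma 11 with $\Gamma=6$, and let $\Pi=3K$. The map is the full grid on $\{0,\dots,6h+6\}^2$.

*Routes.* For $p\in[h]$ and $p\le q\le h+1$, let $e(p,q)=1$ if $p<q\le h$ and $\{p,q\}$ is not an edge of $H$. Otherwise let $e(p,q)=0$.

Route $R_p$ runs along the row $y=6p$ from $(0,6p)$ to $(6p,6p)$. It then follows the column $x=6p$ to $(6p,6h+6)$, with the following bends. For each $q=p,\dots,h$, let
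$$k=1+e(p,q+1)-e(p,q)\in\{0,1,2\}.$$
At $(6p,6q+2)$, the route takes $k$ steps in direction $+x$, two steps in direction $+y$, and $k$ steps in direction $-x$. Before row $6q$, the bends thus add $2(q-p)+2e(p,q)$ steps.

Call the vertices on routes *lane vertices*. Two lane vertices are adjacent only if they are consecutive on a route. For $p<q$, the routes $R_p$ and $R_q$ share only the vertex $(6p,6q)$. Assumption 2 follows.

*Weights.* A *junction* is a lane vertex whose coordinates are both divisible by 6. The junctions cut the routes into horizontal and vertical *links*, each with between five and nine inner vertices. Let $\omega=h^2+10$, and assign weights as follows.

- Junctions have weight 1.
- The inner vertices of a vertical link have positive weights that sum to $\omega-1$.
- The inner vertices of a horizontal link in row $6q$ have positive weights that sum to $\omega+q-1$.
- Vertices of the last column $x=6h+6$ have weight 0. No lane vertex is adjacent to this column.
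- All other vertices have weight $(h+2)\omega$.

Then $h\le w(V)=O(h^5)$. Route $R_p$ costs $(h+1)\omega+p^2<(h+2)\omega$, so every path that leaves the lanes is more expensive. Lane weights are positive, so a cheapest path is simple and does not wait.

Such a path needs at least $p$ horizontal and $h+1-p$ vertical links. With any further link, it costs at least $(h+2)\omega$. With exactly $h+1$ links, it passes the junctions monotonically, so its horizontal links lie in rows $6q$ with $q\ge p$. Its cost is smallest exactly when all of them lie in row $6p$. This proves assumption 1.

For a non-final lane vertex $v$, let $f(v)$ be its successor on some route. For every other vertex of positive weight, let $f(v)$ be its neighbor in direction $+x$. The latter moves use no route edge, so assumption 3 holds.

*Collisions.* A rigid agent that enters $R_p$ at step $\tau$ has *phase* $\phi=\tau-8p$. For $q>p$, it reaches $(6p,6q)$ at step
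$$\tau+6q+2(q-p)+2e(p,q)=\phi+6p+8q+2e(p,q).$$
A rigid agent on $R_q$ with phase $\phi'$ reaches that vertex at step $\phi'+8q+6p$. The two agents collide exactly when
$$\phi'=\phi+2e(p,q).\tag{3}$$

For a yes-instance, choose $\tau_p\equiv8p+3\chi(p)\pmod{3K}$. All phases are multiples of 3, so (3) fails for non-adjacent $p$ and $q$. For adjacent $p$ and $q$, the phases differ modulo $3K$, so it fails as well. Lemma 12(a) applies.

For a no-instance, rigid agents with the same phase lie on distinct routes, and by (3) these routes form an independent set of $H$. In a plan with makespan $M$, all phases lie in $[-8h,M)$. The number of rigid agents is thus at most
$$(M+8h)\,\alpha(H)\le\frac{(M+8h)h}{2\Pi},$$
and Lemma 12(b) applies with $L=8h$.

Both (Y) and (N) hold with $\sigma=1$ and $Q=3w(V)+\Pi+n+8h$. ∎

### 5.4 Maps with Short Corridors

The throughput loss in Theorem 13 is inverse polynomial. Routes of constant length make it constant.

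**Theorem 14.** *There are constants $\delta>0$ and $\ell_0$ such that $\mathcal W(4,\ell_0)$ has a $\sigma$-reduction for every speed $\sigma\le1+\delta$. Hence, unless $\mathrm{NP}=\mathrm{ZPP}$, for all $\Delta\ge4$ and $\ell\ge\ell_0$,*
$$1+\delta\le\sigma^*(\mathcal W(\Delta,\ell))<\infty.$$

*Proof.* Apply Lemma 11 with $\Gamma=2$, and let $\Pi=K$. For each $p\in[h]$, create the route $R_p=\langle(p,0),\dots,(p,J+1)\rangle$, where $(p,i)$ lies in *layer* $i$. For every edge $\{p,q\}$ of $H$ with label $i$, identify $(p,i)$ with $(q,i)$. Join the vertices of layer 0 by a path.

The map is connected and has maximum degree at most 4. Every path of degree-2 vertices lies within layers $0,\dots,J$ of one route, so we may take $\ell_0=J+2$.

Give weight 1 to layers $0,\dots,J$ and weight 0 to the leaves in layer $J+1$. Then $h\le w(V)\le(J+1)h$. Let $f(v)$ be the successor of $v$ on some route. Assumptions 2 and 3 hold.

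A path from $(p,0)$ to $(p,J+1)$ occupies each of the layers $0,\dots,J$, so it costs at least $J+1$. Equality forces it to climb one layer per step. Its first and last edges then belong to $R_p$. Whenever it changes routes in layer $i$, it follows an edge of $H$ with label $i$. Its changes would therefore form a closed walk with increasing labels, so there are none. This proves assumption 1.

Rigid agents on different routes collide exactly when they enter at the same step and their routes are adjacent in $H$. For a yes-instance, Lemma 12(a) applies with $\tau_p=\chi(p)$. For a no-instance, a plan with makespan $M$ has at most $M\alpha(H)\le Mh/(2\Pi)$ rigid agents. Lemma 12(b) with $L=0$ gives
$$M(jS)\ge\left(K+\frac1{3(J+1)}\right)j.$$
Take $\delta=1/(6K(J+1))$ and $Q=K+n+6(J+1)$. The upper bound on the critical speed is Theorem 8. ∎

### 5.5 Directed Maps

Fillers lose their effect at high speeds. On directed maps, we can replace them by two-way corridors of geometrically growing lengths.

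**Theorem 15.** *Directed maps with in-degrees and out-degrees at most 2 have a $\sigma$-reduction for every constant speed $\sigma$. Hence their critical speed is infinite unless $\mathrm{NP}=\mathrm{ZPP}$.*

*Proof.* Apply Lemma 11 with $\Gamma=\lceil6\sigma\rceil+6$. Let $\Lambda=2J\Gamma K$.

For every edge of $H$ with label $i$, create a *corridor*: a path of $\Lambda^i$ vertices with arcs in both directions. For every $p\in[h]$, create vertices $s_p$ and $g_p$. Route $R_p$ leads from $s_p$ to $g_p$ through the corridors of the edges at $p$, in increasing order of their labels. Its consecutive parts are joined by one-way *connectors*. The two routes that use a corridor traverse it in opposite directions.

To make the map strongly connected, add a directed path $u_1,\dots,u_h,v_1,\dots,v_h$ and all arcs $g_p\to u_p$ and $v_p\to s_p$.

Every route has length at most $D=2\Lambda^J$. Let $S$ contain $D$ agents of each type $(s_p,g_p)$, and let $Q=\Pi=2DK$.

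For a yes-instance, routes of the same color are disjoint. All their agents in one copy of $S$ can finish within $2D$ steps. Serving the colors in turn proves (Y).

For a no-instance, consider a plan for $jS$ with makespan $M$. At most $M$ agents visit $u_h$. Every other agent uses only corridors and connectors, and it meets corridors in increasing order of their labels. If its type is $(s_p,g_p)$, its first and last connectors belong to $R_p$. Changes of route would form a closed walk in $H$ with increasing labels. The agent therefore stays on $R_p$, although it may wait or move back and forth inside a corridor.

Call such an agent *slow* if, for some $i$, it enters a corridor with label $i$ more than $\Lambda^i$ steps after entering the map. Its route has at most $2\Lambda^{i-1}$ vertices before that corridor, and together they can be occupied at most $2\Lambda^{i-1}M$ times. Each pair of a route and a label thus accounts for at most $2M/\Lambda$ slow agents. In total, at most $Mh/(\Gamma K)$ agents are slow.

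Call the remaining agents *fast*. Crossing a corridor with label $i$ requires occupying it for at least $\Lambda^i$ consecutive steps. So a fast agent that enters the map at step $\tau$ is in its corridor with label $i$, if it has one, at step $\tau+\Lambda^i$.

Two agents that must cross a corridor in opposite directions are never inside it together. Otherwise each would lie between the other and the other's exit, and agents on a path cannot change their order. The fast agents that enter at any one step therefore correspond to an independent set of $H$.

Since $1\le\alpha(H)\le h/(\Gamma K)$, counting all agents gives
$$jDh\le M+\frac{Mh}{\Gamma K}+M\alpha(H)\le\frac{3Mh}{\Gamma K}.$$
Hence $M\ge\Gamma\Pi j/6\ge(\sigma+1)\Pi j$, which proves (N). ∎

### 5.6 Random Arrivals

In a *known i.i.d.* instance, the algorithm is given a multiset $S$, a probability, and a horizon. At every integer time before the horizon, each member of $S$ independently releases an agent of its type with that probability.

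**Corollary 16.** *Consider the maps and speeds of Theorems 13–15. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has expected flowtime at most $n^c(\mathbb E\,m)^{1-\varepsilon}\,\mathbb E[\mathrm{OPT}]$ on all known i.i.d. instances, for any constants $c$ and $\varepsilon\in(0,1]$.*

*Proof.* Take the $\sigma$-reduction and let $\eta=1/(2\sigma\Pi Q+2)$. Use probability $(1-\eta)/\Pi$ and horizon $T\Pi$. Below, $\mathrm{poly}$ denotes quantities that are polynomial in the size of the reduction and independent of $T$.

For a yes-instance, fix a type that occurs $d$ times in $S$. The number $X_j$ of its agents released in $[(j-1)\Pi,j\Pi)$ has mean $(1-\eta)d$ and variance at most $d$. These agents join a first-in-first-out queue at time $j\Pi$. Up to $d$ queued agents then take the paths that (Y) provides for the copy released at that time in a sufficiently long stream.

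The remaining queue length is $Y_j=\max(0,Y_{j-1}+X_j-d)$, with $Y_0=0$. Kingman's (1962) bound gives $\mathbb E\,Y_j\le\mathrm{Var}(X_j)/(2\eta d)\le1/(2\eta)$. An agent that joins at time $j\Pi$ has service time at most $\Pi(1+Y_{j-1}+X_j)+Q$. Since $X_j$ and $Y_{j-1}$ are independent, $\mathbb E[\mathrm{OPT}]\le T\cdot\mathrm{poly}$. By Markov's inequality, the algorithm has flowtime at most $T^{2-\varepsilon}\cdot\mathrm{poly}$ with probability at least $0.9$.

For a no-instance, let $D_j$ be the number of agents that must be added to those released before time $j\Pi$ so that they contain $\lfloor(1-\eta)j\rfloor S$. The variance bound gives $\mathbb E\,D_j\le|S|\sqrt j$. Let $U_j$ count the agents released before time $j\Pi$ that are unfinished at that time. As in Lemma 10,
$$M(\lfloor(1-\eta)j\rfloor S)\le\sigma j\Pi+n(U_j+D_j).$$
Since $(1-\eta)(\sigma\Pi+1/Q)=\sigma\Pi+1/(2Q)$, condition (N) yields $U_j\ge j/(2nQ)-D_j-\mathrm{poly}$. With probability at least $0.9$, we have $\sum_{j\le T}D_j\le10|S|T^{3/2}$. Every solution then has flowtime at least $T^2/(4nQ)-T^{3/2}\cdot\mathrm{poly}$.

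A polynomially large $T$ separates the two cases. ∎

## 6 Conclusions

Under standard complexity assumptions, neither rerouting nor knowledge of the future lets a polynomial-time algorithm improve substantially on the worst-case flowtime guarantee of SEQUENCE. A small loss of throughput accumulates into a linearly growing backlog. Once extra speed covers that loss, simple batching removes all dependence on the number of agents. The lower bounds do not concern a single fixed map or algorithms with unlimited running time, and the constant $\delta$ in Theorem 14 is very small.

We leave open (1) whether the critical speed is finite for all undirected maps, including those with long corridors or large degrees, and (2) whether it exceeds 1 for obstacle-free grids.

## Appendix: Proof of Lemma 11

Khot (2001) proved the following; see also Mastrolilli and Svensson (2011). For every sufficiently large constant $K$, it is NP-hard to distinguish $K$-colorable graphs from graphs in which no independent set contains a $K^{-(\log K)/25}$ fraction of the vertices. This holds for graphs whose degree is bounded by a function of $K$.

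Choose $K$ so that this fraction is at most $\theta=1/(4\Gamma K)$. Let $H_0$ be an instance with $h_0$ vertices. Orient its edges arbitrarily, and properly color them with a constant number $J_0$ of colors. We remove increasing closed walks by a variant of the standard random sparsification of a blow-up.

*A constant-size gadget.* Let $d=\lceil2/\theta^2\rceil$ and $J=J_0d$, and identify $[J]$ with $[J_0]\times[d]$. Let $X$ be a set of size $4\cdot3^J$. Choose independent uniformly random permutations $f_1,\dots,f_J$ of $X$.

Call $x\in X$ *bad* if it is a fixed point of some composition $f_{j_k}^{\pm1}\circ\dots\circ f_{j_1}^{\pm1}$ with $k\ge1$ and $j_1<\dots<j_k$. There are fewer than $3^J$ such compositions. Each is a uniformly random permutation and has one fixed point in expectation. With probability above $1/2$, at most half of $X$ is therefore bad.

We also require that, for every $c\in[J_0]$ and all $X',X''\subseteq X$ of size at least $\theta|X|$, some $f_{(c,i)}$ maps a point of $X'$ into $X''$. For fixed $c$, $X'$, and $X''$, this fails with probability at most $(1-\theta)^{d\theta|X|}\le e^{-2|X|}$. The total failure probability is at most $J_0(4/e^2)^{|X|}<1/2$.

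Permutations with both properties thus exist. They do not depend on $H_0$ and can be built into the reduction.

*The graph.* The vertices of $H$ are the pairs $(p,x)$ with $p\in V(H_0)$ and $x$ not bad, so $h\ge h_0|X|/2$. For every edge $p\to q$ of color $c$ and every $i\in[d]$, join $(p,x)$ to $(q,f_{(c,i)}(x))$ with label $(c,i)$ whenever both vertices exist.

The labels at a vertex are distinct, because the edge coloring of $H_0$ is proper and each $f_j$ is a bijection. A closed walk from $(p,x)$ with increasing labels would make $x$ bad. This also excludes parallel edges.

A $K$-coloring of $H_0$ lifts to $H$. For a no-instance, let $I$ be an independent set of $H$. By the second property of the gadget, the vertices $p$ that occur in at least $\theta|X|$ pairs of $I$ are independent in $H_0$. Hence
$$|I|\le(\alpha(H_0)+\theta h_0)|X|\le2\theta h_0|X|\le4\theta h=\frac{h}{\Gamma K}.\qquad∎$$
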